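# CAN ONE RULE IMPROVE EVERY IMPROVABLE VOTE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled solutions to a problem are often combined by a vote, and each may carry a verifier's score. A recent theorem states that some score weighting makes errors decay exponentially faster than plurality voting exactly when the correct answer's score distribution lies outside the convex hull of its leading rivals' distributions. That weighting must be chosen for the problem at hand. We determine the best error exponent over all rules that treat answer labels symmetrically. It exceeds plurality's exactly when the correct answer's score distribution differs from each leading rival's, so the convex hull drops out. Our main theorem gives a single rule for calibrated scores that uses no knowledge of the problem. Its exponent is never below plurality's, and it is strictly larger whenever any symmetric rule's can be. The guaranteed gain has the optimal dependence on the ratio of the two largest answer frequencies. A second such rule multiplies plurality's exponent by more than 300 on an example where no positive weighting improves it.

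## 1 INTRODUCTION

Consider a model that answers one problem many times while a verifier scores each attempt. *Plurality voting* returns the most common answer (Wang et al., 2023). *Weighted voting* replaces each vote by a function of its score. The following distribution is Population B of Anonymous (2026), with probabilities in units of $1/200$.

| Score | Correct answer $a^\star$ | Wrong answer $a_1$ | Wrong answer $a_2$ |
|---|---|---|---|
| $1/5$ | 12 | 1 | 47 |
| $2/5$ | 56 | 65 | 19 |

The correct answer leads narrowly, 68 to 66 to 66. Extra weight on the high score helps $a_1$ most, and extra weight on the low score helps $a_2$ most. Theorem 1 of Anonymous (2026), which we call the *hull theorem*, shows that no bounded positive weighting improves the error exponent here.

**What weights miss.** The scores nevertheless identify the correct answer. It holds one fifth of the attempts scored $1/5$ and two fifths of those scored $2/5$, and neither rival fits this pattern. A weighted sum can reward an answer for having more or fewer high scores, but it cannot reward the right proportion.

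Weights also depend on the unknown distribution. Every bounded positive weight that is nonconstant on $(0,1)$ has a smaller exponent than plurality on some calibrated distribution (Anonymous, 2026, Theorem 3).

**Our contribution.** We remove both obstacles.

- Under the hull theorem's assumptions, we find the optimal exponent over all label-symmetric rules (Theorem 1). We also characterize the optimum over weights, with the hull criterion as a special case (Proposition 1).
- Our main result replaces "for each improvable distribution there is a rule" by "one rule works for every improvable calibrated distribution and loses on no calibrated distribution" (Theorem 2).
- The calibration assumption cannot be dropped, and the gain has the right order (Theorem 3).
- A second rule with the same protection attains the optimum on a broad class of distributions, and over 77% of it in the table above (Theorem 4).

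## 2 Setup: laws, rules, and exponents

**The model.** A *law* $P$ is a distribution of an answer $A$ in a finite set $\mathcal A$ and a score $V\in[0,1]$, together with a correct answer $a^\star$. Score distributions are arbitrary. Write
$$p_a=P(A=a),\qquad p=p_{a^\star},\qquad q=\max_{a\ne a^\star}p_a,\qquad J=\{a\neq a^\star:p_a=q\}.$$
As in the hull theorem, we assume $p>q>0$. The members of $J$ are the *leading rivals*. Let $Q_a$ be the distribution of $V$ given $A=a$, and let $r_a(v)=P(A=a\mid V=v)$. The law is *calibrated* if $r_{a^\star}(V)=V$ almost surely.

**Rules.** A *rule* $R$ maps $N$ independent draws from $P$ to an answer, for each $N$, possibly at random. Its *error exponent* is
$$I_R(P)=\liminf_{N\to\infty}-\tfrac1N\log\Pr(R\ne a^\star).$$
A rule is *neutral* if permuting the labels in its input permutes its output in the same way. This excludes, for example, always returning a fixed label. A *weight* is a bounded measurable function $h>0$, and $I_h$ is the exponent of the vote that sums $h(V_i)$ by answer. Plurality has exponent $I_1$.

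A rule is *safe* if $I_R(P)\ge I_1(P)$ on every calibrated law, whichever answer is correct.

**Two measures of overlap.** For a wrong answer $a$, put
$$m_a=1-(\sqrt p-\sqrt{p_a})^2,\qquad B_a=1-\mathbb E\Big(\sqrt{r_{a^\star}(V)}-\sqrt{r_a(V)}\Big)^2 .$$
It is known that $I_1=-\log m_0$, where $m_0=\max_{a\ne a^\star}m_a$ is attained exactly on $J$ (Arnal et al., 2024, Theorem 1). By Cauchy–Schwarz, $B_a\le m_a$. When $p_a>0$, equality holds exactly when $Q_a=Q_{a^\star}$.

We write $D(T\|P)$ for relative entropy, and $D(T\|\mathcal T)$ for its infimum over a set $\mathcal T$.

## 3 What can be gained when the law is known?

The hull theorem says that $I_h>I_1$ for some weight if and only if $Q_{a^\star}\notin\operatorname{conv}\{Q_a:a\in J\}$. General rules need less.

**Theorem 1 (The optimal exponent).** *For any law, calibrated or not, the largest exponent of a neutral rule is*
$$I^\star=-\log\max_{a\ne a^\star}B_a .$$
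*In particular, some neutral rule improves on plurality if and only if $Q_{a^\star}\notin\{Q_a:a\in J\}$.*

In Population B, $I_h\le I_1\approx7.46\times10^{-5}$ for every weight, whereas $I^\star\approx0.0326$.

The hull comes from requiring one linear statistic to defeat every rival. For a distribution $T$ of $(A,V)$, define the signed score measure $\nu_a(T)=T(a^\star,\cdot)-T(a,\cdot)$, and set
$$K_r=\operatorname{conv}\{\nu_a(T):a\ne a^\star,\ p_a>0,\ D(T\|P)\le r\}.$$

**Proposition 1 (The hull criterion at every rate).** *For each $r\ge0$, some weight has $I_h>r$ if and only if $K_r$ contains no nonpositive measure. Hence $\sup_hI_h$ is the least $r$ for which $K_r$ contains one. The case $r=I_1$ is the criterion of the hull theorem.*

Both results let the rule depend on $P$. The next section removes this dependence.

## 4 Can one rule serve every calibrated law?

### 4.1 Compare answers two at a time

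Let $k=\lceil\sqrt N\rceil$ and round each score to
$$\tilde V=\frac{\max(1,\lceil kV\rceil)}{k+1}\in(0,1).$$
For an ordered pair of answers $(a,b)$, put $S=\mathbf 1\{A=a\}-\mathbf 1\{A=b\}$. Let $T_{ab}$ be the empirical distribution of $(S,\tilde V)$. A bar reverses the sign of $S$, so $T_{ba}=\bar T_{ab}$.

A *comparator* is a real function satisfying $\Psi(\bar T)=-\Psi(T)$. Its rule returns the answer $a$ with $\Psi(T_{ab})>0$ for all $b\ne a$. There is at most one such answer. If there is none, the rule uses plurality with uniform tie-breaking. Every such rule is neutral.

### 4.2 Charge each answer for miscalibration

The samples on which plurality fails typically have too few correct answers and too many copies of one rival. Such samples look miscalibrated even when the law is calibrated, so our penalty forgives this particular distortion.

For a function $\ell$ on the score grid, let $\mathcal T_\ell$ be the set of distributions whose masses $(x,y,z)$ at $S=+1,-1,0$ satisfy, at each grid score $v$,
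$$x=o\,e^{-\ell(v)}\big(e^{-\ell(v)}y+z\big),\qquad o=\frac v{1-v}. \tag{1}$$
These distributions become calibrated for the first answer when $x$ is multiplied by $e^{\ell}$ and $y$ by $e^{-\ell}$. Using constant functions $\ell=t$, define
$$\phi(T)=\inf_{t>0}\frac{D(T\|\mathcal T_t)}{t},\qquad \Psi(T)=2\,\mathbb E_TS-\phi(T)+\phi(\bar T). \tag{2}$$
The first term of $\Psi$ is twice the normalized count lead. The other two charge each answer for miscalibration that a constant distortion cannot explain. We call the resulting rule *penalized plurality*. It needs no labeled data and no information about $P$.

**Theorem 2 (One rule improves every improvable vote).** *There is an absolute constant $c>0$ such that, on every calibrated law, penalized plurality satisfies*
$$I_R\ \ge\ I_1+c\,\sqrt{q/p}\,\Big(1-e^{-(I^\star-I_1)}\Big). \tag{3}$$
*One may take $c=10^{-7}$. Thus the rule is safe, and the following are equivalent on every calibrated law:*

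1. *penalized plurality has a larger exponent than plurality;*
2. *some neutral rule, chosen with knowledge of $P$, has a larger exponent than plurality;*
3. *$Q_{a^\star}\ne Q_a$ for every $a\in J$.*

When $p/q$ and $I^\star-I_1$ are bounded, the rule collects a constant fraction of the largest possible gain. The fraction does not depend on the number of answers or on the score distribution.

**Why does it work?** At plurality's most likely count tie, the correct answer satisfies (1) for a constant $t$ and pays nothing. If the rival satisfies its own version of (1), the two equations force $y$ to be a constant multiple of $x$. This means $Q_a=Q_{a^\star}$. Section B.3 makes the observation quantitative.

### 4.3 What cannot be strengthened

**Theorem 3 (Limits on safe improvement).**

1. *If $I_R\ge I_1$ on all laws, including uncalibrated ones, then $I_R=I_1$ on all laws.*
2. *No safe rule, neutral or not, improves on plurality at a calibrated law with $Q_a=Q_{a^\star}$ for some $a\in J$.*
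3. *For each $u\in(0,1)$ there is a calibrated six-answer law with $\sqrt{q/p}=u$ on which every safe rule has $I_R-I_1\le2u$. On these laws, $I^\star-I_1\to\frac12\log\frac98$ as $u\to0$.*

So penalized plurality improves on the largest set of calibrated laws that a safe rule can. The factor $\sqrt{q/p}$ in (3) is also optimal up to a constant.

## 5 How large can a safe gain be?

The constant in (3) is small because it covers all laws at once. A second comparator gives large explicit gains.

Call $\ell$ *admissible* if it takes values in $[0,\log2]$ or is a constant larger than $\log 2$. Put $\tau(\ell)=\max(\log2,\max_v\ell(v))$ and
$$\chi(T)=\inf_{\ell\text{ admissible}}\frac{D(T\|\mathcal T_\ell)-\mathbb E_T[\ell S]}{\tau(\ell)},\qquad \Psi'(T)=\chi(\bar T)-\chi(T).$$
For a wrong answer $a$, define
$$F_a=\inf_{0\le\ell\le\log2}\mathbb E\exp\big[-\ell(V)(\mathbf 1\{A=a^\star\}-\mathbf 1\{A=a\})\big].$$
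This is the best Chernoff bound against $a$ among weights whose scaled values are at most $\log 2$. The weight may differ from rival to rival.

**Theorem 4 (A safe rule with large gains).** *On every calibrated law, the rule with comparator $\Psi'$ satisfies*
$$I_R\ \ge\ -\log\max_{a\ne a^\star}\min(m_a,F_a).$$
*It is therefore safe. It attains $I^\star$ whenever $V/4\le r_a(V)\le V$ almost surely for all wrong $a$.*

In Population B, take $\ell=(\log2,0)$ against $a_1$ and $\ell=(0,\log2)$ against $a_2$. Then $F_{a_1}\le195/200$ and $F_{a_2}\le191/200$, which gives the third entry below.

| Plurality | Best weight for this law | Safe rule of Theorem 4 | Optimum $I^\star$ |
|---|---|---|---|
| $0.0000746$ | $0.0000746$ | at least $0.0253$ | $0.0326$ |

## 6 Related Work

**Scored votes.** The closest work is Anonymous (2026), whose model and example we use. Its Propositions 10 and 11 observe that calibration can identify the correct label. They give selectors based on filtering and frequency matching, without a guarantee against plurality. Kuang et al. (2026) derive optimal signed weights when wrong answers are uniform. Wang et al. (2026) optimize the exponent over weights $e^{\tau v}$ for each query, and their algorithms choose $\tau$ using labeled data. Proposition 1 covers all bounded positive weights, and Theorems 2 and 4 use no labels.

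**Symmetric decision rules.** Without scores, Arnal et al. (2024) prove plurality's exponent optimal by considering all relabelings of one law. Theorem 1 combines that classical argument with the Bhattacharyya bound. Li et al. (2014) obtain an analogous exponent for outlier testing, and attain it without knowing the outlier's distribution.

**Universal tests.** Tests built from relative entropy to a model go back to Hoeffding (1965). Feder and Merhav (2002) and Levitan and Merhav (2002) let the target exponent depend on the unknown law, and our comparators follow that template. Which targets are feasible depends on the model. Lemmas 3–5 supply the feasibility inequalities for calibrated voting and are the main new ingredients. Imbens et al. (2025) study the same notion of exponent dominance for experimental designs.

## 7 Discussion and Limitations

For calibrated scores, neither the convex hull nor ignorance of the law prevents an improvement over plurality. The guarantees concern exponents. Our bounds carry a factor $e^{O(\sqrt N\log N)}$ and do not promise gains at small budgets. We have not optimized $c$, and we do not prove that one rule satisfies both Theorems 2 and 4.

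Calibration on each problem is a strong assumption. Small multiplicative violations cost little: if $P\le e^\varepsilon P'$ for a calibrated $P'$ with the same correct answer, then comparing product measures gives $I_R(P)\ge I_R(P')-\varepsilon$. We report no experiments.

## A Reader's Guide and Notation

Section B.1 treats known laws. Section B.2 reduces arbitrary scores to finite grids. Sections B.3, B.4 and B.5 prove Theorems 2, 3 and 4.

**Standard facts.** We use the chain rule, data processing and convexity for relative entropy, together with the following (see Dembo and Zeitouni, 2010).

- *Gibbs inequality.* For bounded $\log g$, $D(T\|U)\ge\mathbb E_T\log g-\log\mathbb E_Ug$.
- *Hellinger bound.* On a finite set, $H(T,U)=\|\sqrt T-\sqrt U\|_2$ satisfies $H^2\le D(T\|U)$.
- *Method of types.* On $d$ letters there are at most $(N+1)^d$ empirical distributions. Each such $T$ has probability at most $e^{-ND(T\|P)}$.

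**Tilts.** Fix a rival $a$ and let $S=\mathbf 1\{A=a^\star\}-\mathbf 1\{A=a\}$. For bounded $\ell$, define $M(\ell)=\mathbb E_Pe^{-\ell(V)S}$ and $dP_\ell=e^{-\ell S}dP/M(\ell)$. Then
$$D(T\|P)+\log M(\ell)=D(T\|P_\ell)-\mathbb E_T[\ell S]. \tag{4}$$
If $p_a>0$ and $\theta=\frac12\log(p/p_a)$, then $M(\theta)=m_a$. We call $P_\theta$ the *balanced tilt*. It gives both answers mass $\sqrt{pp_a}/m_a$, preserves every conditional score distribution, and satisfies $D(P_\theta\|P)=-\log m_a$.

## B Proofs

### B.1 Known laws

**Lemma 1 (Change of measure).** *Let $P,P'$ have different correct answers, and let $T$ be any distribution.*

*(a) No rule has both $I_R(P)>D(T\|P)$ and $I_R(P')>D(T\|P')$.*

*(b) Suppose $0<D(T\|P')<\infty$ and $D(P'\|P)<\infty$. If $I_R(P')\ge D(T\|P')$, then $I_R(P)\le D(T\|P)$.*

*Proof.* (a) Suppose $D(T\|P)<r<I_R(P)$, and let $L_N$ be the sample log-likelihood ratio of $T$ to $P$. Then
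$$T^N(R\ne a^\star)\le T^N(L_N>Nr)+e^{Nr}P^N(R\ne a^\star)\to0,$$
using the law of large numbers for the first term. If both inequalities held, the rule would return each of two different answers with $T^N$-probability tending to one.

(b) Let $T_\eta=(1-\eta)T+\eta P'$. Convexity gives $D(T_\eta\|P')<I_R(P')$. By (a), $I_R(P)\le D(T_\eta\|P)\le(1-\eta)D(T\|P)+\eta D(P'\|P)$. Let $\eta\downarrow0$. ∎

**Proof of Theorem 1.** *Upper bound.* Fix a wrong $a$ with $B_a>0$, and let $P'$ exchange the labels $a$ and $a^\star$. A neutral rule has the same exponent on $P$ and $P'$. The geometric mean of their densities has mass $B_a$; normalize it to a distribution $T$. The divergences $D(T\|P)$ and $D(T\|P')$ are equal by symmetry and sum to $-2\log B_a$. Lemma 1(a) gives $I_R\le-\log B_a$.

*Attainment.* Choose uniformly among the permutations $\pi$ whose relabeled law $\pi P$ maximizes the likelihood, and return $\pi(a^\star)$. This rule is neutral. By Markov's inequality for the square root of the likelihood ratio, $\pi P$ is at least as likely as $P$ with probability at most $C_\pi^N$, where
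$$C_\pi=1-\tfrac12\sum_b\mathbb E\Big(\sqrt{r_b(V)}-\sqrt{r_{\pi^{-1}(b)}(V)}\Big)^2.$$
If $\pi(a^\star)\ne a^\star$, the terms $b=a^\star$ and $b=\pi(a^\star)$ are each at least $1-\max_aB_a$. The error is therefore at most $|\mathcal A|!\,(\max_aB_a)^N$.

*Criterion.* Outside $J$, we have $B_a\le m_a<m_0$. Inside $J$, we have $B_a<m_0$ exactly when $Q_a\ne Q_{a^\star}$. ∎

**Proof of Proposition 1.** By Cramér's theorem, $I_h$ is the minimum over positive-mass rivals of $\sup_{t\ge0}[-\log M(th)]$ (Anonymous, 2026, Section B.10). The supremum is attained because $hS$ takes both signs. It equals
$$\min\Big\{D(T\|P):\int h\,d\nu_a(T)\le0\Big\}.$$
Indeed, (4) gives one inequality, and the optimal tilt gives equality. Hence $I_h>r$ if and only if $\int h\,d\nu>0$ for every $\nu\in K_r$. This is impossible when $K_r$ contains a nonpositive measure.

Suppose it contains none. The densities $\{dT/dP:D(T\|P)\le r\}$ form a convex, closed, uniformly integrable subset of $L^1(P)$. Such a set is weakly compact by the Dunford–Pettis theorem (Dunford and Schwartz, 1958). Each $\nu_a$ is a bounded linear map into $L^1(P_V)$, where $P_V$ is the score marginal. So $K_r$, the convex hull of finitely many weakly compact convex sets, is weakly compact.

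By Hahn–Banach, some $h_0\in L^\infty(P_V)$ strictly separates $K_r$ from the closed cone of nonpositive functions. Boundedness above on that cone forces $h_0\ge0$. After scaling, $\int h_0\,d\nu\ge1$ on $K_r$. Since $|\nu([0,1])|\le1$, the weight $h=h_0+\frac12$ has $I_h>r$.

Finally, take $r=I_1$. If $D(T\|P)\le I_1$, then (4) gives
$$\theta\,\nu_a(T)([0,1])\ge D(T\|P_\theta)+\log(m_0/m_a)\ge0.$$
The total mass vanishes exactly when $a\in J$ and $T=P_\theta$. In that case $\nu_a(T)=(\sqrt{pq}/m_0)(Q_{a^\star}-Q_a)$. A nonpositive member of $K_{I_1}$ must therefore be a vanishing mixture of these differences, which is the hull criterion. ∎

### B.2 From finite grids to arbitrary scores

A *pair law* is a distribution $P$ of $(S,V)$ with $P(S=1\mid V)=V$ and $0\le q<p<1$. Here $p=P(S=1)$ and $q=P(S=-1)$. Each rival in a calibrated law gives a pair law. For a pair law we drop the subscript from $m_a$, $B_a$ and $F_a$.

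The quantities $p,q,m$ are continuous under weak convergence. Since $\inf_\ell(xe^{-\ell}+ye^\ell)=2\sqrt{xy}$, truncation gives $B=\inf M(\ell)$ over bounded $\ell$. Both this infimum and the one defining $F$ can be restricted to continuous $\ell$, by bounded approximation in $L^1(P_V)$. Hence $B$ and $F$ are weakly upper semicontinuous.

**Lemma 2 (Rounding).** *Let $f$ be weakly lower semicontinuous on pair laws. Suppose that, for every finite grid in $(0,1)$, every pair law $P$ on it, and every distribution $T$ on it,*
$$\Psi(T)\le0\quad\Longrightarrow\quad D(T\|P)\ge f(P). \tag{5}$$
*Then, on any calibrated law, the rule with comparator $\Psi$ has exponent at least the minimum of $f$ over its rivals' pair laws.*

*Proof.* Fix a rival with pair law $P$. Let $P^{(k)}$ be the distribution of $(S,\tilde V)$, and put $j=\max(1,\lceil kV\rceil)$.

Independently, with probability $1/(k+1)$, replace $S$ by a $\{0,1\}$-valued variable with conditional mean $j-kV\in[0,1]$. Given $V$, the new $S$ equals one with probability
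$$\frac{kV+(j-kV)}{k+1}=\tilde V.$$
The resulting distribution $\tilde P_k$ of $(S,\tilde V)$ converges weakly to $P$, and it is a pair law for large $k$. Also, $P^{(k)}\le(1+1/k)\tilde P_k$. By the method of types and (5),
$$\Pr\big(\Psi(T_{a^\star a})\le0\big)\le e^{N/k}(N+1)^{3k}e^{-Nf(\tilde P_k)}.$$
The prefactor is $e^{o(N)}$, and $\liminf f(\tilde P_k)\ge f(P)$. An error requires $\Psi(T_{a^\star a})\le0$ for some rival, so a union bound finishes the proof. ∎

For a pair law on a grid, substitution in (1) shows that
$$P_\ell\in\mathcal T_\ell\quad\text{for every }\ell. \tag{6}$$

### B.3 Proof of Theorem 2

We begin with an inequality at a single score.

**Lemma 3.** *Let $u,\omega>0$. Suppose nonnegative numbers satisfy $X=\omega(uy+z)$ and $y'=\omega(uX'+z')$. Then*
$$|\sqrt X-\sqrt y|\le|\sqrt X-\sqrt{X'}|+|\sqrt y-\sqrt{y'}|+u^{-1/2}|\sqrt z-\sqrt{z'}|.$$

*Proof.* Consider the closed interval with endpoints $X,X'$ and the one with endpoints $y,y'$. If they meet, the first two terms suffice, by the triangle inequality through a common point.

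Suppose the first interval lies strictly above the second. Then $\omega uX'\le y'<X'$, so $\omega<1/u$. Since $X'>y$,
$$0<\sqrt X-\sqrt{y'}\le\sqrt\omega\big(\sqrt{uy+z}-\sqrt{uy+z'}\big)\le u^{-1/2}|\sqrt z-\sqrt{z'}|.$$
If it lies strictly below, exchange $(X,X',z')$ with $(y',y,z)$. This preserves the hypotheses and gives the same bound on $|\sqrt X-\sqrt{y'}|$. In both cases, add $|\sqrt{y'}-\sqrt y|$. ∎

Fix a pair law on a grid with $q>0$. Let $(x,y,z)$ denote the masses of its balanced tilt $P_\theta$ at a grid score, and put
$$u=e^{-\theta}=\sqrt{q/p},\qquad \sigma=\sum_vx=\sum_vy,\qquad \rho=\frac1\sigma\sum_v\sqrt{xy},\qquad \delta=\sqrt{1-\rho^2}.$$
Since $m-B=2\sqrt{pq}\,(1-\rho)$ and $\sigma=\sqrt{pq}/m$,
$$1-B/m=2\sigma(1-\rho)\le2\sigma\delta^2. \tag{7}$$

**Lemma 4 (The rival pays near a count tie).** *If $\delta>0$ and $D(T\|P_\theta)\le u\sigma\delta^2/25$, then*
$$\phi(\bar T)\ge\frac{u\sigma\delta^2}{80(\theta+\delta)}.$$

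*Proof.* Fix $t>0$ and a distribution $U$ with $\bar U\in\mathcal T_t$ and $D(T\|U)<\infty$. We bound $D(T\|U)/t$ from below.

Equation (1) is homogeneous at each score. By the chain rule, we may therefore assume that $U$ and $T$ have the same score marginal. Write $(x',y',z')$ for the masses of $U$. Then
$$x=ou(uy+z),\qquad y'=oe^{-t}(e^{-t}x'+z'). \tag{8}$$
The hypothesis gives $H(T,P_\theta)\le\sqrt{u\sigma}\,\delta/5$.

*Case 1: $t\le4\theta+10$.* Put $\kappa=e^{\theta-t}\le1/u$. By (8), Lemma 3 applies with $X=\kappa x$, $X'=\kappa x'$ and $\omega=oe^{-t}$. Square its conclusion, apply Cauchy–Schwarz, and sum over scores. With $\gamma=1+\kappa-2\rho\sqrt\kappa$, this gives
$$\sigma\gamma=\sum_v(\sqrt{\kappa x}-\sqrt y)^2\le\Big(\kappa+1+\frac1u\Big)H^2(P_\theta,U)\le\frac3uH^2(P_\theta,U).$$
Now $\gamma=(\sqrt\kappa-\rho)^2+\delta^2\ge\delta^2$. The triangle inequality for $H$ yields
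$$D(T\|U)\ge u\sigma\gamma\Big(\frac1{\sqrt3}-\frac15\Big)^2\ge0.14\,u\sigma\gamma.$$

Let $s=\max\{\delta,(t-4\theta)/10\}\in[\delta,1]$, so that $t\le10(\theta+s)$. We claim that $\gamma\ge0.98s^2$. This is clear if $s=\delta$. Otherwise $\sqrt\kappa\le e^{-5s}$, and concavity gives
$$\gamma\ge(1-\sqrt\kappa)^2\ge(1-e^{-5s})^2\ge(1-e^{-5})^2s^2\ge0.98s^2.$$
Since $s^2/(\theta+s)$ increases with $s$,
$$\frac{D(T\|U)}t\ge\frac{0.137\,u\sigma s^2}{10(\theta+s)}\ge\frac{u\sigma\delta^2}{80(\theta+\delta)}.$$

*Case 2: $t>4\theta+10$.* Put $n=x+y+z$ and $n'=x'+y'+z'$. Define
$$G=\{v:n>0,\ y\ge x/2\},\qquad E=\{S=-1,\ V\in G\}.$$
The scores outside $G$ carry $y$-mass at most $\sigma/2$, so $P_\theta(E)\ge\sigma/2$.

For any function $0\le g\le1$, the triangle inequality in $\ell^2$ gives
$$\Big|\sqrt{\mathbb E_Tg}-\sqrt{\mathbb E_{P_\theta}g}\Big|\le H(T,P_\theta)\le\sqrt\sigma/5. \tag{9}$$
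Taking $g=\mathbf 1_E$ shows that $T(E)\ge\sigma(2^{-1/2}-1/5)^2\ge\sigma/4$.

On $G$ we have $y+z\ge n/3$, so (8) gives $y\ge x/2\ge ou^2n/6$. Consequently,
$$y'\le oe^{-t}n'\le6e^{2\theta-t}\,n'y/n.$$
Sum over $G$, recall that $n'$ is the score marginal of $T$, and apply (9) to $g=\mathbf 1_G\,y/n$. This gives
$$U(E)\le6e^{2\theta-t}(6/5)^2\sigma\le9\sigma e^{2\theta-t}.$$
By data processing and the inequality $(1-w)\log(1-w)\ge-w$,
$$D(T\|U)\ge T(E)\Big(\log\frac{T(E)}{U(E)}-1\Big)\ge\frac\sigma4(t-2\theta-5)\ge\frac{\sigma t}8.$$
This exceeds the required bound because $u,\delta\le1$. ∎

**One rival.** Let $c=10^{-7}$. We verify (5) for the comparator (2) and the lower semicontinuous function
$$f=-\log m+2c\sqrt{q/p}\,(1-B/m).$$
Suppose $\Psi(T)\le0$ and $D(T\|P)<\infty$. By (6), $t\phi(T)\le D(T\|P_t)$ for every $t>0$. Combining this with (2) and (4) gives
$$D(T\|P)+\log M(t)\ \ge\ \tfrac12D(T\|P_t)+\tfrac t2\,\phi(\bar T)\ \ge 0. \tag{10}$$
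If $q=0$, let $t\to\infty$, so that $M(t)\to m$. If $q>0$ and $\delta=0$, take $t=\theta$. In both cases (5) follows.

Otherwise put $\Gamma=D(T\|P)+\log m$. By (7), it suffices to show that $\Gamma\ge4c\,u\sigma\delta^2$.

If $D(T\|P_\theta)>u\sigma\delta^2/25$, then (10) at $t=\theta$ gives $\Gamma\ge u\sigma\delta^2/50$. If not, Lemma 4 applies. For $0\le s\le1$,
$$M(\theta+s)/m=1+2\sigma(\cosh s-1)\le e^{2\sigma s^2}.$$
Hence (10) at $t=\theta+s$ gives
$$\Gamma\ge\frac{(\theta+s)\,u\sigma\delta^2}{160(\theta+\delta)}-2\sigma s^2.$$
When $\theta\ge\delta$, take $s=0$ to get $\Gamma\ge u\sigma\delta^2/320$. When $\theta<\delta$, take $s=u\delta/1280$. Then $u>1/e$, and
$$\Gamma\ge\sigma\Big(\frac{su\delta}{320}-2s^2\Big)=\frac{u^2\sigma\delta^2}{819200}\ge4c\,u\sigma\delta^2.$$

**All rivals.** Return to the full law, with $u=\sqrt{q/p}$ and $u_a=\sqrt{p_a/p}$. Lemma 2 and the inequality $\log(m_0/m_a)\ge1-m_a/m_0$ give
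$$I_R-I_1\ge\min_{a\ne a^\star}\frac{(m_0-m_a)+2c\,u_a(m_a-B_a)}{m_0}.$$
If $u_a\ge u/2$, the numerator is at least $cu(m_0-B_a)$. If $u_a<u/2$, then
$$m_a-B_a\le2pu_a<pu,\qquad m_0-m_a=p(u-u_a)(2-u-u_a)\ge pu/4.$$
In that case the numerator is at least $(m_0-B_a)/5\ge cu(m_0-B_a)$.

Thus $I_R-I_1\ge cu(1-\max_aB_a/m_0)$, which is (3). The three equivalences follow from (3), neutrality and Theorem 1. ∎

### B.4 Proof of Theorem 3

*Parts 1 and 2.* Given $P$ and $a\in J$, form $P'$ by exchanging the masses $p$ and $q$ between $a^\star$ and $a$. Keep every $Q_b$ unchanged and declare $a$ correct.

The two laws have the same plurality exponent $I_1$ and the same balanced tilt $T$. So $D(T\|P)=D(T\|P')=I_1$, and $D(P'\|P)<\infty$. By Lemma 1(b), $I_R(P')\ge I_1$ implies $I_R(P)\le I_1$. This proves part 1.

If $Q_a=Q_{a^\star}$, then $P'$ is a relabeling of $P$, so it is calibrated whenever $P$ is. This proves part 2.

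*Part 3.* Use answers $a,b$ and four further answers, which share the third coordinate equally. Normalize the following masses.

| Score | $P$, with $a$ correct | $P'$, with $b$ correct |
|---|---|---|
| $1/(1+3u^2)$ | $(2,\ u^2,\ 5u^2)$ | $(2u^2,\ 1,\ u^2)$ |
| $1/(1+4u^2)$ | $(1,\ 2u^2,\ 2u^2)$ | $(u^2,\ 2,\ 7u^2)$ |

Both laws are calibrated. In each, the other member of $\{a,b\}$ is the leading rival, and $q/p=u^2$. Their balanced tilts are
$$P_\theta=\frac{(2,1,5u;\ 1,2,2u)}{6+7u},\qquad T:=P'_\theta=\frac{(2,1,u;\ 1,2,7u)}{6+8u}.$$
A safe rule has $I_R(P')\ge I_1(P')=D(T\|P')$. Lemma 1(b) and (4) then give
$$I_R(P)-I_1(P)\le D(T\|P_\theta)=\log\frac{6+7u}{6+8u}+\frac{u\,(7\log\frac72-\log5)}{6+8u}\le2u.$$

Under $P$, as $u\to0$, we have $m_0\sim2u$ and $B_b\sim4\sqrt2\,u/3$. Each further answer $j$ has $B_j\le m_j\sim\sqrt{21}\,u/3$, which is smaller. Hence $I^\star-I_1\to\log\frac{6}{4\sqrt2}=\frac12\log\frac98$. ∎

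### B.5 Proof of Theorem 4

**Lemma 5.** *For every $T$ on a grid, $\chi(T)+\chi(\bar T)\ge0$.*

*Proof.* Take admissible $\ell,\ell'$ and distributions with $U\in\mathcal T_\ell$ and $\bar U'\in\mathcal T_{\ell'}$. We must show that
$$\frac{D(T\|U)}{\tau(\ell)}+\frac{D(T\|U')}{\tau(\ell')}\ge\mathbb E_T\Big[\Big(\frac{\ell}{\tau(\ell)}-\frac{\ell'}{\tau(\ell')}\Big)S\Big].$$
If both functions are constants above $\log2$, the right side is zero. Otherwise, by symmetry, assume $\tau(\ell')=\log2$, and write $\tau(\ell)=n\log2$ with real $n\ge1$.

By the Gibbs inequality, it suffices to find positive functions $g,g'$ with $\mathbb E_Ug=\mathbb E_{U'}g'=1$ and
$$g^{1/n}g'\ge e^{(\ell/n-\ell')S}. \tag{11}$$
Work at one score, with $u=e^{-\ell(v)}$ and $u'=e^{-\ell'(v)}\in[\frac12,1]$. Listing values at $S=+1,-1,0$, set
$$g=\big(1+\beta/u,\ 1-ou\beta,\ 1-o\beta\big),\qquad g'=\big(1+ou'd,\ 1-d/u',\ 1+od\big).$$
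By (1), these have conditional mean one under $U$ and $U'$ respectively, for any real $\beta$ and $d$.

*Case $n=1$.* Here $u\in[\frac12,1]$. Reversing $S$ and exchanging $(u,\beta)$ with $(u',-d)$ swaps the two roles, so assume $u\le u'$. Put $\beta=d/(1+od)$, and use continuity to choose $d\ge0$ with
$$(u+\beta)(1+ou'd)=u'. \tag{12}$$
Then (11) holds with equality at $S=+1$ and at $S=0$. For $S=-1$, equation (12) and the identity $d-\beta=od\beta$ give
$$(1-ou\beta)(u'-d)-u=od\beta\,(ouu'+u+u'-1)\ge0.$$
This is (11) at $S=-1$. Because $o\beta<1$, it also shows that $d<u'$, so all values of $g$ and $g'$ are positive.

*Case $n>1$.* Now $u=2^{-n}$. Run the previous construction with $\frac12$ in place of $u$. It produces $\beta,d\ge0$, the function $g'$, and
$$g_1=(1+2\beta,\ 1-o\beta/2,\ 1-o\beta),\qquad g_1g'\ge e^{(\log2-\ell')S}.$$
Equation (12) gives $\frac12+\beta\le1$ and $ou'd\le2u'-1\le u'$. Thus $od\le1$ and $o\beta\le\frac12$.

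Define $g$ using $u=2^{-n}$ and the parameter $\beta_n=(\frac12+\beta)^n-2^{-n}$. Its first value is $(1+2\beta)^n$.

For $w\in\{o/2,o\}$, the endpoints of $[\frac12,\frac12+\beta]$ are at most the corresponding endpoints of $[1-w\beta,1]$. Comparing secant slopes of the convex function $s\mapsto s^n$ on these intervals gives
$$w\beta_n\le1-(1-w\beta)^n.$$
Since $2^{-n}\le\frac12$, it follows that $g\ge g_1^n>0$ in all three coordinates. This proves (11). ∎

**Completing the proof.** Let $P$ be a pair law on a grid, and suppose $\Psi'(T)\le0$. Then $\chi(T)\ge\chi(\bar T)$, so Lemma 5 gives $\chi(T)\ge0$. By (4) and (6),
$$D(T\|P)\ge-\log M(\ell)\quad\text{for every admissible }\ell.$$
All positive constants are admissible, and $\inf_{t>0}M(t)=m$. Hence (5) holds for $\Psi'$ with the lower semicontinuous function $f=-\log\min(m,F)$. Lemma 2 gives the stated bound.

If $V/4\le r_a(V)\le V$, the unrestricted minimizer $\ell=\frac12\log(V/r_a(V))$ lies in $[0,\log2]$, so $F_a=B_a$. When this holds for every wrong answer, $I_R\ge I^\star$, and Theorem 1 gives equality. ∎
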